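# An Invariance Principle for Lagrangean Decompositions with Matroid and Matching Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagrangean decomposition can use subproblems whose polytopes have no small linear description, so lower bounds on the size of linear programs do not limit it. We prove unconditional limits for decompositions that are fixed before the costs are known and are built from perfect matching polytopes and polytopes with few edge directions. This includes explicit factors, matroids and submodular base polytopes, with arbitrary auxiliary variables and linear couplings.

Our main result is a one-sided invariance principle. Up to a factor $1+\delta$, such a relaxation of size $N$ is on average at least as wide in Gaussian matrix directions as in random directions of rank $\mathrm{poly}(\log N/\delta)$. It follows that, on a family of conditional random fields and graph matching problems with $M$ nodes and nonnegative costs, every such decomposition of size $\exp(M^c)$ certifies at most an $M^{-c}$ fraction of the optimum. Here $c>0$ is a small constant. On a family of multicut problems, the duality gap is a constant fraction of the total edge weight.

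## 1 Introduction

Swoboda, Kuske and Savchynskyy [1] showed how to run dual ascent on a decomposition into arbitrary 0/1 subproblems. They call the underlying relaxation an integer-relaxed pairwise-separable linear program (IRPS-LP). Much of its appeal lies in the free choice of factors. One matroid or matching factor enforces exponentially many inequalities and is still solved by a fast combinatorial routine.

How much can this freedom improve the lower bound? We show that it does not prevent large duality gaps, even with subexponentially many factors and an exact dual solver. The reason is that such a relaxation cannot exploit the difference between a generic cost matrix and one of polylogarithmic rank.

**Related Work.** Lower bounds for linear extended formulations start with Yannakakis [2] and Fiorini et al. [3]. Chan et al. [4] and Kothari, Meka and Raghavendra [5] obtained optimal gaps for constraint satisfaction problems. Brown-Cohen and Raghavendra [6] treated random instances. Lee, Raghavendra and Steurer [7] covered semidefinite programs, for which exponential bounds are now known [8, 9]. For explicit factors alone, this literature gives better size bounds than ours.

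Those results charge for every inequality or matrix row. Matching polytopes and almost all matroid polytopes have exponential extension complexity [10], and for matroids this persists for virtual extended formulations [11]. A single tractable factor can therefore exceed the size these bounds allow. We charge such a factor only a polynomial in its ground set.

Our proof uses Sudakov–Fernique interpolation [12] and Lindeberg's replacement method as in [13]. Splitting a Gaussian into many summands follows Kane [14], and sampling at geometric rates follows Indyk and Woodruff [15]. Our treatment of matchings extends the local description of Ventura and Eisenbrand [16], see also [17].

**Contribution.**

(i) We define *classical decompositions*, which allow explicit, matroid, polymatroid and matching factors (Section 2).

(ii) We show that their dual certificates can be made affine in each of a few independent summands of a Gaussian cost vector, at almost no loss. This gives the invariance principle (Sections 3 and 4).

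(iii) We derive gaps for classical decompositions of size $\exp(M^c)$ for the three problem classes of [1] (Section 5).

All proofs are in the supplementary material.

**Notation.** The support function of a polytope $P$ is $h_P(w)=\max_{y\in P}\langle w,y\rangle$. We write $|v|$ for the Euclidean norm, $\|v\|_1$ for the sum of absolute entries, and $\|a\|_{L^p}=(\mathbb E|a|^p)^{1/p}$. The Gaussian noise operator is $U_\rho F(z)=\mathbb E F(\rho z+\sqrt{1-\rho^2}\,\tilde Z)$, with $\tilde Z$ standard Gaussian.

## 2 Classical Decompositions

**Definition 1 (Classical polytope).** A *basic polytope of size $s$* is one of the following:

- a polytope whose edges are parallel to at most $s$ vectors;
- the perfect matching polytope of a graph with at most $s$ edges.

A polytope is *classical of size $N$* if it is an affine image of an affine section of a product of basic polytopes whose sizes sum to at most $N$.

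**Example 1 (Explicit factors).** A polytope with $s$ vertices is an image of a simplex with $s$ vertices, and one with $s$ facets is a section of it. Both are classical of size $s^2$, as are their projections. This covers the three relaxations in [1], trees, decision diagrams, flows and graph cuts.

**Example 2 (Matroids and submodular polytopes).** The base polytope of any submodular function on $n$ elements has edge directions $e_i-e_j$. Polymatroids add $e_i$, and bisubmodular polytopes add $e_i+e_j$ [18]. All have size $O(n^2)$, however hard the defining function is to evaluate. Their intersections are sections of products.

**Example 3 (Matching factors).** Standard gadgets [19] express the polytopes of matchings, $T$-joins and cuts in planar graphs as images of perfect matching polytopes of polynomial size.

**Definition 2 (Decomposition).** A *classical decomposition of size $N$* of a finite solution set $X$ consists of classical polytopes $P_1,\dots,P_k$ of total size $N$ and maps $\mu_i:X\to P_i$. A *splitting* of a cost function $f:X\to\mathbb R$ is a tuple of affine functions $\theta_i$ with $\sum_i\theta_i(\mu_i(x))=f(x)$ for all $x\in X$. The best bound is
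$$D^*(f)=\sup_{\text{splittings}}\ \sum_i\min_{P_i}\theta_i\ \le\ \mathrm{OPT}(f):=\min_X f .$$

For an IRPS-LP, take $P_i=\mathrm{conv}(X_i)$. Every reparametrization is a splitting by [1, Proposition 1]. Hence $D(\phi)\le D^*$ for all dual variables $\phi$ and all valid coupling constraints.

**Proposition 1.** Fix a classical decomposition of size $N$, a nonempty $X'\subseteq X$ and a map $\sigma:X'\to[-1,1]^d$. There is a classical polytope $Q$ of size $N+d$ with $\sigma(X')\subseteq Q\subseteq[-1,1]^d$ such that
$$D^*(f)\le c-h_Q(\theta)\quad\text{whenever } f(x)=c-\langle\theta,\sigma(x)\rangle\text{ on }X'.$$

Matching factors can be removed at a small loss.

**Proposition 2.** Let $Q\ni0$ be classical of size $N\ge2$, and let $0<\delta\le\frac12$. Then $(1-\delta)\tilde Q\subseteq Q\subseteq\tilde Q$ for some image $\tilde Q$ of a section of a polytope with $N^{O(1/\delta)}$ edge directions.

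## 3 Perturbations of Dual Certificates

For a section of a polytope $P$, a dual certificate is a vector $w$ that agrees with the objective on the section. It certifies the value $h_P(w)$. We need to know which changes of $w$ preserve this value. For Gaussian changes, only the edge directions matter.

**Lemma 1 (Comparison along edges).** Let $Y,Y'$ be Gaussian vectors with the same mean. If $\mathrm{Var}\langle Y,b\rangle\le\mathrm{Var}\langle Y',b\rangle$ for every edge direction $b$ of $P$, then $\mathbb E h_P(Y)\le\mathbb E h_P(Y')$.

From now on, $\ell$ is an integer larger than a suitable absolute constant, and
$$K=e^\ell,\qquad \Lambda=324\ell^4,\qquad \rho=e^{-1/\ell},\qquad T_0=\ell^{36}.$$
An average of certificates absorbs any perturbation that is small along every edge.

**Lemma 2 (Absorption).** Let $P\subset\mathbb R^m$ be a polytope with $0\in P$ and $|y|\le R$ on $P$. Let its edge directions lie in a set $\mathcal B$ of at most $K$ unit vectors. Let $a$ be a random vector with $\|a\|_{L^2}\le K\tau$. If $|\langle p,b\rangle|\le\mathbb E|\langle a,b\rangle|+\tau$ for all $b\in\mathcal B$, then
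$$h_P(\Lambda\,\mathbb Ea+p)\le4\Lambda\big(\mathbb Eh_P(a)+R\sqrt m\,\tau\big).$$

An optimal certificate depends nonlinearly on the costs, so it is not Gaussian. The next lemma removes this obstacle. Let $Z_1,\dots,Z_{T_0}$ be independent standard Gaussian vectors in $\mathbb R^d$, called *blocks*, and put $Z=T_0^{-1/2}\sum_iZ_i$. Let $\mathsf M$ be the orthogonal projection in $L^2$ onto the polynomials that are affine in each block separately.

**Lemma 3 (Multilinearization).** Let $F:\mathbb R^d\to\mathbb R$ be square integrable for the Gaussian measure, and put $\varphi=U_\rho F(Z)$. With probability at least $1-K^{-3}$,
$$|\mathsf M\varphi-\varphi|\le\ell^{-5}\big(U_\rho|F|(Z)+\|F\|_{L^2}/K\big).$$

The error is measured against the *local* average of $|F|$, which is what Lemma 2 requires.

## 4 Invariance Principle

Let $\xi$ be a random vector in $\mathbb R^d$ with
$$\mathbb E\,\xi\xi^\top=I,\qquad \|\langle\xi,u\rangle\|_{L^p}\le p|u|\quad\text{for all }u\text{ and }p\ge2. \tag{1}$$
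The main example is the rank-one matrix $\xi=s\,s'^\top$, with $s,s'$ independent and uniform in $\{\pm1\}^n$. It satisfies (1) by Bonami's inequality [20]. For independent copies $\xi_t$ and independent standard normal $g_t$, put
$$\Gamma_T=T^{-1/2}\sum_{t=1}^Tg_t\xi_t .$$
Let $\Gamma$ be a standard Gaussian vector in $\mathbb R^d$.

**Theorem 1.** There is an absolute constant $C$ with the following property. Let $Q\subset\mathbb R^d$ be classical of size $N\ge\max(d,2)$, let $\xi$ satisfy (1), and let $0<\delta\le\frac12$. If $T\ge(C\ln N/\delta)^{44}$, then
$$\mathbb E\,h_Q(\Gamma_T)\le(1+\delta)\,\mathbb E\,h_Q(\Gamma).$$

Thus, if low-rank objectives have very good feasible solutions, the relaxation must report almost equally good values for generic objectives. The proof makes a certificate affine in each block by Lemmas 2 and 3. It then replaces the blocks one at a time by Lemma 1.

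## 5 Duality Gaps

Because the factor in Theorem 1 is close to one, the bound can be forced down almost to the trivial bound, which ignores all constraints.

**Theorem 2.** There are constants $c,\gamma>0$ and $L$ such that the following holds for infinitely many $M$. There is a pairwise conditional random field (CRF) with $M$ nodes and at most $L$ labels per node, and a distribution on its nonnegative cost vectors $\theta\neq0$. Every classical decomposition of size at most $\exp(M^c)$ satisfies, with probability $1-o(1)$,
$$\mathrm{OPT}\ge\gamma\|\theta\|_1\qquad\text{and}\qquad D^*\le M^{-c}\,\mathrm{OPT}.$$

**Corollary 1.** (a) Theorem 2 also holds for graph matching.

(b) There are constants $c',\gamma'>0$ and, for infinitely many $M$, a graph with $M$ nodes and a distribution on multicut costs $\theta\ne0$ with the following property. Every classical decomposition of size at most $\exp(M^{c'})$ has $\mathrm{OPT}-D^*\ge\gamma'\|\theta\|_1$ with probability $1-o(1)$.

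**Scope.** The decomposition is fixed before the costs are drawn. Some such restriction is necessary, since the single factor $[\min f,\max f]$ is always tight. Cutting-plane schemes that select factors from a fixed library are covered, with $N$ the size of the whole library.

We make no claim for semidefinite factors or for factors that minimize a general submodular cost function. The constants $c,c'$ are small, and the hard instances are constructed for the proof. The results concern worst-case guarantees and do not predict gaps on vision data.

## 6 Supplementary Material

### Proof of Proposition 1

Let $\mathcal L$ be the affine hull of the points $(\sigma(x),\mu_1(x),\dots,\mu_k(x))$ for $x\in X'$. Let $Q$ be the projection of $\mathcal L\cap([-1,1]^d\times\prod_iP_i)$ to the first $d$ coordinates.

For any splitting, the identity $\sum_i\theta_i(\mu_i)=c-\langle\theta,\sigma\rangle$ extends to $\mathcal L$. Hence $\sum_i\min_{P_i}\theta_i\le c-\langle\theta,\sigma\rangle$ for every $\sigma\in Q$. ∎

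### Proof of Proposition 2

Let $P$ be the perfect matching polytope of a graph with $s$ edges. By Edmonds' theorem [19], it is defined by $y\ge0$, the degree equations, and $y(\partial U)\ge1$ for all odd node sets $U$. Here $\partial U$ is the cut of $U$.

Fix a perfect matching $\mathcal M$. Choose an odd set $F\subseteq\mathcal M$ with $|F|\le1/\delta$, and one endpoint of each edge in $F$. Merge the chosen endpoints into a source and the other endpoints of $F$ into a sink. Contract the edges of $\mathcal M\setminus F$.

The source–sink cuts correspond exactly to the sets $U$ that contain the chosen endpoints and have $\mathcal M\cap\partial U=F$. All these sets are odd. Their inequalities hold if and only if the capacities $y$ support a unit flow.

Let $P_{\mathcal M}\supseteq P$ be given by $y\ge0$, the degree equations and all these flow conditions. It has an extended formulation of size $(s+1)^{O(1/\delta)}$. For $y\in P_{\mathcal M}$ we have $(1-\delta)y+\delta\mathbf 1_{\mathcal M}\in P$. Indeed, if $|\mathcal M\cap\partial U|\le1/\delta$, both points satisfy the inequality of $U$. Otherwise the second summand alone contributes at least one.

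Any $y_0\in P$ is a convex combination of at most $s+1$ matchings. The intersection $\tilde P$ of their polytopes $P_{\mathcal M}$ satisfies
$$(1-\delta)\tilde P+\delta y_0\subseteq P\subseteq\tilde P.$$
Fix a preimage of $0\in Q$ in the section, and replace each matching polytope by $\tilde P$ at its component $y_0$ of this preimage. Contracting toward the preimage preserves the section and the other basic polytopes. Example 1 gives the size bound. ∎

### Proof of Lemma 1

Let $\psi$ be a Gaussian density with covariance $\varepsilon^2I$, and put $h_\varepsilon=h_P*\psi$. If $C_v$ is the normal cone at the vertex $v$, then
$$\nabla h_\varepsilon(w)=\sum_vv\int_{C_v}\psi(w-z)\,dz.$$
The facets of $C_v$ are the sets $C_v\cap C_{v'}$ for edges $[v,v']$, with outer normals $v'-v$. The divergence theorem gives
$$\nabla^2h_\varepsilon(w)=\sum_{\text{edges }[v,v']}\frac{(v-v')(v-v')^\top}{|v-v'|}\int_{C_v\cap C_{v'}}\psi(w-z)\,dz .$$

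Take $Y,Y'$ independent, with common mean $u$, and put $Y_t=u+\sqrt{1-t}\,(Y-u)+\sqrt t\,(Y'-u)$. Gaussian integration by parts yields
$$\tfrac{d}{dt}\mathbb Eh_\varepsilon(Y_t)=\tfrac12\mathbb E\,\mathrm{tr}\big[\nabla^2h_\varepsilon(Y_t)(\mathrm{Cov}\,Y'-\mathrm{Cov}\,Y)\big]\ge0 .$$
Let $\varepsilon\to0$. ∎

### Proof of Lemma 2

Write $h=h_P\ge0$ and $J=3\ell$, so that $\Lambda=4J^4$. Draw independent copies $a_{ji}$ of $a$ for $1\le j\le J$ and $1\le i\le J2^j$.

For $b\in\mathcal B$, let $V_b=|\langle a,b\rangle|$ and $V_b^*(u)=\sup\{t:\Pr(V_b\ge t)\ge u\}$. Splitting $\mathbb EV_b=\int_0^1V_b^*$ dyadically and applying Cauchy–Schwarz on $(0,2^{-J})$ gives
$$\mathbb EV_b\le\sum_{j=1}^J2^{-j}V_b^*(2^{-j})+2^{-J/2}K\tau\le J\max_{j}2^{-j}V^*_b(2^{-j})+\tau. \tag{2}$$

Call the sample *good* if, for every $b$ and $j$, some $i$ has $|\langle a_{ji},b\rangle|\ge V_b^*(2^{-j})$. This fails with probability at most $KJe^{-J}\le1/K$. Put $\tau'=8\tau$ for a good sample and $\tau'=4K\tau$ otherwise. Then $\mathbb E\tau'\le12\tau$.

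With independent standard Gaussians $g_{ji}\in\mathbb R$ and $g\in\mathbb R^m$, define
$$Y'=4J\sum_{j,i}2^{-j}(J+g_{ji})\,a_{ji}+\tau'g .$$
Then $\mathbb EY'=\Lambda\mathbb Ea$. Given the sample, $Y'$ is Gaussian, and its standard deviation along each $b$ is at least $2(\mathbb EV_b+\tau)$. For a good sample this holds because, by (2), the standard deviation is at least $\max\{4(\mathbb EV_b-\tau),8\tau\}$. Otherwise it follows from $\mathbb EV_b\le K\tau$.

Let $Y=\mathbb E[Y'\mid\text{sample}]+\sqrt{\pi/2}\,g_0\,p$, with a fresh standard normal $g_0$. Applying Lemma 1 given the sample shows $\mathbb Eh(Y)\le\mathbb Eh(Y')$. Since $h\ge0$, Jensen's inequality on the event $g_0>0$ gives
$$\mathbb Eh(Y)\ge\tfrac12h(\Lambda\mathbb Ea+p).$$

Finally, $\mathbb E(J+g_{ji})_+\le J+1$ and $\mathbb E(J+g_{ji})_-\le1/K$, while $\mathbb Eh(-a)\le RK\tau$. By subadditivity,
$$\mathbb Eh(Y')\le4J^3\big[(J+1)\mathbb Eh(a)+R\tau\big]+12R\sqrt m\,\tau\le2\Lambda\big(\mathbb Eh(a)+R\sqrt m\,\tau\big).\qquad∎$$

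### Proof of Lemma 3

Write $\psi_k$ for the degree-$k$ Hermite component of a function $\psi$, so $U_\rho\psi=\sum_k\rho^k\psi_k$. Put $q=\ell^2$. We use two forms of Gaussian hypercontractivity [20]:

- a polynomial of degree $k$ has $L^q$ norm at most $q^{k/2}$ times its $L^2$ norm;
- $\|U_{q^{-1/2}}\psi\|_{L^2}\le\|\psi\|_{L^{1+1/q}}$.

Let $A(\psi)=\|\psi\|_{L^1}+e^{-2q}\|\psi\|_{L^2}$. Hölder's inequality gives $\|\psi\|_{L^{1+1/q}}\le e^4A(\psi)$. Hence
$$\|\psi_k\|_{L^2}\le e^4q^{k/2}A(\psi). \tag{3}$$

Arrange the blocks in $G=\ell^8$ groups of $B=\ell^{28}$ blocks. Let $\Pi_j$ be the orthogonal projection onto the span of the Hermite products that have degree at least two in some block of group $j$. For a set $S$ of groups, let $\Pi_S=\prod_{j\in S}\Pi_j$. Since $\mathsf M=\prod_j(I-\Pi_j)$,
$$|\mathsf M\varphi-\varphi|\le\sum_{S\ne\emptyset}|\Pi_S\varphi|. \tag{4}$$

*A collision estimate.* Let $Y$ be the normalized sum of the blocks in $G'$ groups that include $S$, and put $s=|S|$. If noise $\rho_i$ is applied to block $i$, the correlation of $Y$ with its noisy copy is $\sum_i\rho_i/(G'B)$. The inner product of $\psi_k(Y)$ with its noisy copy is therefore
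$$\Big(\sum\nolimits_i\rho_i/(G'B)\Big)^k\|\psi_k\|_{L^2}^2.$$
Comparing coefficients, the squared norm of $\psi_k(Y)$ is distributed over the block degrees like $k$ balls thrown uniformly into $G'B$ bins.

The projection $\Pi_S$ keeps the outcomes with a collision in every group of $S$. A given pair of balls collides in a given group with probability $1/(G'^2B)$. A union bound over $s$ disjoint pairs gives
$$\|\Pi_S\psi_k(Y)\|_{L^2}\le\Big(\frac{k}{G'\sqrt B}\Big)^s\|\psi_k\|_{L^2}. \tag{5}$$

*Large sets.* Use (5) with $G'=G$, together with $(k/\ell)^s/s!\le\rho^{-k}$:
$$\sum_{|S|=s}\|\Pi_S\varphi\|_{L^2}\le\frac{G^s}{s!}\max_k\rho^k\Big(\frac k{G\sqrt B}\Big)^s\|F\|_{L^2}\le\ell^{-13s}\|F\|_{L^2}.$$
By Markov's inequality, the terms of (4) with $s>\ell$ sum to at most $K^{-2}\|F\|_{L^2}$, except with probability $K^{-4}$.

*Small sets.* Fix $S$ with $1\le s\le\ell$, and condition on the blocks outside $S$. Let $u$ be their contribution to $\rho Z$, and let $Y$ be the normalized sum of the blocks in $S$. Put
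$$\kappa^2=1-\rho^2+\rho^2s/G,\qquad \psi(z)=F(u+\kappa z),\qquad \rho'=\rho\sqrt{s/G}/\kappa .$$
Then $\varphi=U_{\rho'}\psi(Y)$ and $U_\rho|F|(Z)=U_{\rho'}|\psi|(Y)$. Since $1-\rho^2\ge1/\ell$, we have $\rho'q\le1/\ell$.

Write $A=A(\psi)=A(|\psi|)$. Apply (3), (5) with $G'=s$, hypercontractivity and $(k/s)^s\le e^k$. Conditionally on the outside blocks,
$$\|\Pi_S\varphi\|_{L^q}\le e^4AB^{-s/2}\sum_{k\ge2}(e/\ell)^k\le AB^{-s/2}/e,$$
$$\big\|U_{\rho'}|\psi|-\|\psi\|_{L^1}\big\|_{L^q}\le e^4A\sum_{k\ge1}\ell^{-k}\le A/(2e).$$
Also $\mathbb E_u\|\psi\|_{L^2}^2=\|F\|_{L^2}^2$. So, except with probability $3e^{-q}$,
$$|\Pi_S\varphi|\le AB^{-s/2},\qquad U_\rho|F|(Z)\ge\|\psi\|_{L^1}-A/2,\qquad\|\psi\|_{L^2}\le e^q\|F\|_{L^2}.$$
The last two inequalities imply $A\le2\big(U_\rho|F|(Z)+\|F\|_{L^2}/K\big)$.

There are at most $(G+1)^\ell=e^{O(\ell\ln\ell)}$ small sets, so these estimates hold for all of them except with probability $K^{-4}$. Their total contribution to (4) is at most
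$$2\sum_{s\ge1}\Big(\frac G{\sqrt B}\Big)^s\Big(U_\rho|F|(Z)+\frac{\|F\|_{L^2}}K\Big)\le4\ell^{-6}\Big(U_\rho|F|(Z)+\frac{\|F\|_{L^2}}K\Big).$$
Adding the large sets proves the lemma. ∎

### Proof of Theorem 1

Both sides are invariant under translation of $Q$, so assume $0\in Q$. Apply Proposition 2 with $\delta/4$. Put $\ell=\lceil C'\ln N/\delta\rceil$ for a large constant $C'$, and choose $C$ so that $T\ge\ell^{44}$.

It then suffices to prove the inequality with factor $1+O(1/\ell)$ for $Q=\pi(P\cap\mathcal L)$, where both $d$ and the number of edge directions of $P$ are at most $K^{1/10}$. We may assume that $0\in P$, that $P$ spans its ambient space, and that $\mathcal L$ and $\pi$ are linear.

The case $Q=\{0\}$ is trivial. Otherwise scale so that the largest absolute coordinate in $Q$ is one. Then $\omega:=\mathbb Eh_Q(\Gamma)\ge1/3$.

*Step 1: bounded certificates.* Linear programming duality gives
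$$h_Q(\theta)=\min\{h_P(w):w-\pi^\top\theta\perp\mathcal L\}.$$
Take a simplicial fan that refines both the normal fan of $Q$ and the orthants. Choose an optimal $w^j$ for each ray generator $\theta^j$, normalized by $\|\theta^j\|_1=1$, and extend linearly on each cone. This gives a continuous optimal certificate $w(\theta)\in\|\theta\|_1\mathrm{conv}\{w^j\}$.

Among the $w^j$, choose a basis $w^1,\dots,w^m$ of their span with maximal volume. Then $m\le\dim P\le K^{1/10}$. By Cramer's rule, every $w^j$ has coordinates in $[-1,1]$. From now on we write $w(\theta)\in\mathbb R^m$ in these coordinates. Put
$$\Phi(y)=(\langle w^i,y\rangle)_{i\le m},\qquad P'=\Phi(P)\cap\Big\{y:\sum\nolimits_iy_i\ge-m\Big\},\qquad h=h_{P'}.$$
Every coordinate is at most one on $\Phi(P)$, so $|y|\le\|y\|_1\le R:=3m$ on $P'$. Moreover $\Phi(P\cap\mathcal L)\subseteq[-1,1]^m$, so this set lies in $P'$. Therefore $0\in P'$, and each $\sigma\in Q$ has a point $y_\sigma\in P'$ such that, for all $\theta$,
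$$\langle w(\theta),y_\sigma\rangle=\langle\theta,\sigma\rangle,\qquad h(w(\theta))\le h_Q(\theta),\qquad |w(\theta)|\le\sqrt m\|\theta\|_1. \tag{6}$$

Every edge of $\Phi(P)$ is parallel to the image of an edge of $P$. An edge of $P'$ either lies in such an edge or is the intersection of a two-dimensional face with the new hyperplane. In the second case its direction is determined by two edge directions of that face. So $P'$ has a set $\mathcal B$ of at most $K$ unit edge directions.

Put $\alpha=\|w(\Gamma)\|_{L^2}\le\sqrt m\,d$ and $\zeta=R\sqrt m\,\alpha/K\le3K^{-7/10}$.

*Step 2: a certificate affine in each block.* Let $\bar w=U_\rho w(Z)$ and $W=\mathsf M\bar w$, applied coordinatewise. Then $\|W\|_{L^2}\le\alpha$. By (6), we have the polynomial identity
$$\langle W(z_1,\dots,z_{T_0}),y_\sigma\rangle=\rho\,\Big\langle T_0^{-1/2}\sum\nolimits_iz_i,\ \sigma\Big\rangle\qquad(\sigma\in Q). \tag{7}$$

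Let $a=w(\rho Z+\sqrt{1-\rho^2}\,\tilde Z)$, so that $\bar w=\mathbb E[a\mid Z]$. Put $\tau=(\alpha+\mathbb E[|a|^2\mid Z]^{1/2})/K$. Apply Lemma 3 to $F=\langle w,b\rangle$ for every $b\in\mathcal B$. Except with probability $K^{-2}$,
$$\ell^5|\langle W-\bar w,b\rangle|\le\mathbb E\big[|\langle a,b\rangle|\ \big|\ Z\big]+\tau\qquad\text{for all }b\in\mathcal B.$$

Put $\lambda=\Lambda\ell^{-5}=324/\ell$, and write
$$W=(1-\lambda)\bar w+\ell^{-5}\big(\Lambda\bar w+\ell^5(W-\bar w)\big).$$
On the event above, Jensen's inequality and Lemma 2, applied to the conditional law of $a$, give
$$h(W)\le(1+3\lambda)\,\mathbb E[h(a)\mid Z]+4\lambda R\sqrt m\,\tau.$$
By Cauchy–Schwarz, the exceptional event contributes at most $R\alpha/K\le\zeta$ to $\mathbb Eh(W)$. Since $\mathbb E\tau\le2\alpha/K$ and $\mathbb Eh(a)\le\omega$,
$$\mathbb Eh(W)\le(1+3\lambda)\omega+9\zeta. \tag{8}$$

*Step 3: replacing the blocks.* Let $r=\lceil T/T_0\rceil\ge\ell^8$ and $\beta=(1+1/\ell)^{-1/2}$. For a unit vector $u$, symmetrization, Khintchine's inequality and (1) give
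$$\Big\|\frac1r\sum_{t\le r}\langle\xi_t,u\rangle^2-1\Big\|_{L^p}\le2\sqrt{p/r}\cdot4p^2 .$$
Take $p=3\ell$. By Markov's inequality, every fixed $u$ satisfies, except with probability $K^{-3}$,
$$\frac{\beta^2}r\sum_{t\le r}\langle\xi_t,u\rangle^2\le|u|^2. \tag{9}$$

Replace the blocks $Z_i$ one at a time by independent copies of $\beta\Gamma_r$. Given all other blocks, $W=v+Hz_i$ for a vector $v$ and a matrix $H$. These are independent of the vectors $\xi_t$ in the new block. Hence (9) holds for all $u=H^\top b$ with $b\in\mathcal B$, except with probability $K^{-2}$.

Given the $\xi_t$, the new block is a centered Gaussian vector. When (9) holds for all these $u$, Lemma 1 shows that the replacement does not increase the conditional expectation of $h(W)$.

At every stage the blocks are independent and centered, with covariance $I$ or $\beta^2I$. Since $W$ is affine in each block, its $L^2$ norm stays at most $\alpha$. So the exceptional event costs at most $\zeta$ per replacement.

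After all replacements, (7) gives $h(W)\ge\rho\beta\,h_Q(\Gamma_{rT_0})$. With (8) and $\omega\ge1/3$,
$$\rho\beta\,\mathbb Eh_Q(\Gamma_{rT_0})\le(1+3\lambda)\omega+(T_0+9)\zeta=(1+O(1/\ell))\,\omega .$$
Finally, Jensen's inequality gives $\mathbb Eh_Q(\Gamma_T)\le\sqrt{rT_0/T}\ \mathbb Eh_Q(\Gamma_{rT_0})$. Here $rT_0/T\le1+\ell^{-8}$ and $\rho\beta=1-O(1/\ell)$. ∎

### Proof of Theorem 2

We use Dinur's assignment tester [21, Section 9]. There are constants $L$ and $\gamma_0>0$ such that every Boolean circuit has a polynomial-size system of pairwise constraints, on its input bits and on auxiliary variables with at most $L$ values, with two properties:

- every accepted input extends to an assignment that satisfies all constraints;
- if an input has relative Hamming distance $\varepsilon$ from the accepted inputs, every extension violates at least a $\gamma_0\varepsilon$ fraction of the constraints.

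*The instance.* Let $n$ be large and $T=\lfloor\sqrt n\rfloor$. Let $\Sigma\subset\{\pm1\}^{n\times n}$ consist of the entrywise sign patterns
$$\mathrm{sign}\Big(\sum_{t\le T}k_t\,s_ts_t'^\top\Big),\qquad s_t,s'_t\in\{\pm1\}^n,\quad k_t\in\mathbb Z,\quad|k_t|\le n^2,$$
with $\mathrm{sign}(0)=1$. The parameters take at most $3Tn$ bits. A polynomial-size circuit checks whether a matrix $\sigma$ is the sign pattern of given parameters. Apply the tester to this circuit.

The variables of the resulting system are the nodes of the CRF, so $n^2\le M\le n^{O(1)}$. Each violated constraint costs $n^2$ divided by the number of constraints. Draw a standard Gaussian matrix $\Gamma\in\mathbb R^{n\times n}$. Node $\sigma_{uv}$ pays $|\Gamma_{uv}|$ if its label differs from $\mathrm{sign}\,\Gamma_{uv}$. These unary costs sum to
$$\tfrac12\big(\|\Gamma\|_1-\langle\Gamma,\sigma\rangle\big).$$

*The optimum is large.* With probability $1-o(1)$,
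$$\|\Gamma\|_1=(\sqrt{2/\pi}+o(1))n^2,\qquad|\Gamma|\le2n,\qquad\max_{\sigma\in\Sigma}\langle\Gamma,\sigma\rangle\le3n^{7/4}.$$
The last estimate is a union bound over $|\Sigma|\le2^{3Tn}$ matrices. On this event $\|\theta\|_1=O(n^2)$, and every $\sigma\in\Sigma$ has unary cost at least $n^2/3$.

Consider any labeling. If its matrix $\sigma$ is within Hamming distance $n^2/144$ of $\Sigma$, its unary cost is at least $n^2/3-(n/12)|\Gamma|\ge n^2/6$, by Cauchy–Schwarz. Otherwise the circuit input, which has at most $2n^2$ bits, has relative distance at least $1/288$ from acceptance. The violated constraints then cost at least $\gamma_0n^2/288$. Hence $\mathrm{OPT}=\Omega(n^2)$ and $\mathrm{OPT}\ge\gamma\|\theta\|_1$.

*The bound is small.* Fix a decomposition of size at most $\exp(n^{1/200})$. Apply Proposition 1 to the labelings that satisfy all constraints. We obtain a classical polytope $Q$ with $\Sigma\subseteq Q\subseteq[-1,1]^{n\times n}$ and
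$$D^*\le\tfrac12\big(\|\Gamma\|_1-h_Q(\Gamma)\big). \tag{10}$$
The right side is nonnegative.

Let $\Gamma_T=T^{-1/2}\sum_tg_ts_ts_t'^\top$. Each entry is standard normal, so $\mathbb E\|\Gamma_T\|_1=\mathbb E\|\Gamma\|_1$. Let $k_t$ be the integer in $[-n^2,n^2]$ nearest to $ng_t$, and define $\hat\Gamma$ by replacing each $g_t$ with $k_t/n$. Each entry of $\Gamma_T-\hat\Gamma$ has second moment at most $n^{-2}$. Since $\mathrm{sign}\,\hat\Gamma\in\Sigma$,
$$\mathbb Eh_Q(\Gamma_T)\ge\mathbb E\|\Gamma_T\|_1-2\,\mathbb E\|\Gamma_T-\hat\Gamma\|_1\ge\mathbb E\|\Gamma\|_1-2n .$$

Theorem 1 applies with $\delta=n^{-1/200}$, because the required rank is $O(n^{0.44})\le T$. It gives
$$\mathbb E\big[\|\Gamma\|_1-h_Q(\Gamma)\big]\le\delta n^2+2n.$$
By (10) and Markov's inequality, $D^*\le n^{2-1/400}$ with probability $1-o(1)$. Since $M\le n^{O(1)}$, the theorem holds for a sufficiently small $c$. ∎

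### Proof of Corollary 1

(a) Give the CRF nodes pairwise disjoint label sets. The uniqueness constraints of graph matching are then vacuous.

(b) We use a root gadget in the style of [22]. Take the CRF of Theorem 2, and let $W_u$ be the sum of all cost entries that involve node $u$. Create a root $o$ and a node $(u,s)$ for every label $s$ of $u$. The costs of cutting edges are:

| Edge | Cost |
|---|---|
| $o$ to $(u,s)$ | $W_u-\theta_u(s)$ |
| $(u,s)$ to $(u,s')$ | $-W_u$ |
| $(u,s)$ to $(v,t)$ | $-\theta_{uv}(s,t)$ |

Their absolute values sum to $O(\|\theta\|_1)$, since the number of labels is bounded.

Edges away from $o$ have nonpositive cost. So some optimal partition consists of one cluster $\{o\}\cup S$ and singletons. Let $S_u$ be the set of labels of $u$ in $S$. Up to a constant, the cost of this partition is
$$\sum_{(u,s)\in S}\big(\theta_u(s)-W_u\big)+\sum_uW_u\binom{|S_u|}2+\sum_{uv}\ \sum_{s\in S_u,\,t\in S_v}\theta_{uv}(s,t).$$
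Deleting a label when $|S_u|\ge2$ does not increase this cost. Neither does adding one when $S_u$ is empty. Thus the optimum is attained at a partition that encodes a labeling. On such partitions, the cost equals the CRF cost plus a constant.

Restricting a multicut decomposition to these partitions gives a decomposition of the CRF of the same size. After subtracting the constant, every splitting restricts to a splitting. The multicut gap is therefore at least the CRF gap, which is at least $(1-M^{-c})\gamma\|\theta\|_1$ with probability $1-o(1)$. The graph has at most $LM+1$ nodes, so adjusting the constants proves (b). ∎
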